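# k-wise Agreement and the Minimax Regret of Bandits with Many Experts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bandit problems with expert advice become easier when the experts agree. McMahan and Streeter [MS09] measured agreement by a parameter $S$ and proved an expected regret bound of $\mathcal O(\sqrt{TS\ln M})$ for $M$ experts and $T$ rounds. We determine how far this bound can be improved when advice and rewards are fixed in advance. Let $S_k$ be the largest value their parameter takes on any $k$ allowed recommendations. For every set of allowed recommendations that is closed under abstention, we show that the minimax expected regret is

$$\Theta\Big(\sqrt{T\ln M}\sum_{k\le T/\ln M}\frac{S_k}{k^{3/2}}\Big),$$

provided $T\ge\ln M$ and $M$ is at least $\min\{T,S^2\}^{1+\epsilon}$ and at least a constant. All constants depend only on $\epsilon>0$. The upper bound needs neither abstention nor many experts. The main work is the lower bound, a single construction in which the regrets from different group sizes add up. As a consequence, if importance weights have second moment at most 2, and $M$ and $T/\ln M$ are polynomially large in $S$, the factor $\sqrt S$ can be reduced to $\ln S$ and no further.

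## 1 Introduction

In the bandit problem with expert advice [ACBFS02], each of $M$ experts recommends a distribution over actions on every round. An algorithm picks one action, sees only that action's reward, and tries to earn as much as the best expert. McMahan and Streeter [MS09] showed that the number of actions can be replaced in the regret bound by

$$S=\max_t\sum_a\max_i e_{i,t}(a),$$

where $e_{i,t}$ is the recommendation of expert $i$ on round $t$.

There are different ways for $S$ to be large. One is that $S$ experts insist on $S$ different actions. Another is that a much larger population agrees on most of its probability, while each member spends a little on an action of its own. We can tell these apart by evaluating the same expression on groups of $k$ experts, which gives a sequence $S_1\le S_2\le\dots\le S$.

This paper shows that the sequence determines the minimax regret up to a constant factor, provided experts may abstain and are polynomially numerous. Each group size $k=4,16,64,\dots$ contributes about $(S_k/\sqrt k)\sqrt{T\ln M}$, and the regret is the *sum* of these contributions.

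It is not obvious that an adversary can force the sum. It has only $T$ rounds, and only $\ln M$ nats of information to hide. Dividing either resource evenly among $J$ equally hard problems yields $\sqrt J$ times the regret of one problem, rather than $J$ times. Moreover, an algorithm that identifies a good expert early can imitate the best part of its advice and earn large negative regret.

Our construction overcomes both obstacles. The good expert passes through all the group sizes, from largest to smallest, in shrinking time windows that approach a hidden deadline. A covering argument shows that the profit from finding this expert is at most a constant times the cost of searching for it.

| Result | Bound | Example | Reference |
|---|---|---|---|
| NEXP | $\sqrt{TS\ln M}$ | $\sqrt S$ | [MS09] |
| EXP4, capacity $\mathcal C$ | $\sqrt{T\mathcal C\ln M}$ | $\sqrt S$ | [ECMR24] |
| Upper and lower bound | $\sqrt{T\ln M}\sum_kS_k/k^{3/2}$ | $\ln S$ | this paper |

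Table 1: Orders of expected regret. The "Example" column gives the worst-case multiple of $\sqrt{T\ln M}$ when importance weights have second moment at most 2, in the parameter range of Corollary 7(a).

Section 2 states the problem and the result, Section 3 draws consequences, and Section 4 discusses related work. Section 5 gives the algorithm and Section 6 proves the lower bound.

## 2 Preliminaries

An instance consists of a finite action set $\mathcal A$, rewards $r_t:\mathcal A\to[0,1]$, and distributions $e_{i,t}$ on $\mathcal A$, for $t\le T$ and $i\le M$. As in [MS09], all of these are fixed before play begins. On round $t$ the algorithm sees the recommendations, plays any action $a_t\in\mathcal A$, and observes $r_t(a_t)$. Let

$$G_i=\sum_te_{i,t}\cdot r_t,\qquad G_{\rm ALG}=\sum_tr_t(a_t),\qquad \text{Regret}=\max_iG_i-G_{\rm ALG}.$$

The minimax regret $\mathrm{Reg}^*$ of a class of instances is the infimum over algorithms of the worst-case value of $E[\text{Regret}]$. We write $L=\ln M$ and assume throughout that $M\ge3$ and $T\ge L$.

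For a set $\mathcal E$ of distributions, define

$$S_k(\mathcal E)=\sup_{e_1,\dots,e_k\in\mathcal E}\ \sum_a\max_{i\le k}e_i(a).$$

A *profile* is a nondecreasing sequence $\sigma$ with $\sigma_1=1$ and $\sigma_k/k$ nonincreasing. The sequence $S_k(\mathcal E)$ is a profile. Indeed, assign each action to one of the $k$ distributions that is largest on it, and drop the distribution with the least assigned mass. This gives $S_{k-1}\ge(1-1/k)S_k$.

An instance *obeys* $\sigma$ if $S_k(\{e_{1,t},\dots,e_{M,t}\})\le\sigma_k$ for all $k$ and $t$. The assumption of [MS09] is the case $\sigma_k=\min\{k,S\}$.

We say $\mathcal E$ is *closed under abstention* if there is an action $\bot$ such that:

1. for every $e\in\mathcal E$ and every set of actions, moving all of $e$'s mass on that set to $\bot$ gives another member of $\mathcal E$;
2. some member of $\mathcal E$ puts no mass on $\bot$.

In advertising, $\bot$ could be a default ad, to which an expert falls back whenever it withholds one of its candidates. The reward of $\bot$ is unrestricted.

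**Our Main Result** Define

$$\Phi_\sigma(x)=\sum_{1\le k\le x}\frac{\sigma_k}{k^{3/2}}.$$

Consider either of the following classes of instances.

- **(a)** All instances with recommendations in a given set $\mathcal E$ that is closed under abstention. Here we put $\sigma_k=S_k(\mathcal E)$.
- **(b)** All instances, on arbitrary finite action sets, that obey a given profile $\sigma$ with $\sigma_2=2$.

Theorems 2 and 6 show that for every $\eta\in(0,1)$ and all $M\ge M_\eta$,

$$c_\eta\sqrt{TL}\;\Phi_\sigma\big(\min\{T/L,M^{1-\eta}\}\big)\ \le\ \mathrm{Reg}^*\ \le\ 6\sqrt{TL}\;\Phi_\sigma\big(\min\{T/L,M\}\big).\tag{1}$$

The positive constants $c_\eta$ and $M_\eta$ depend only on $\eta$.

Let $S=\sup_k\sigma_k$, which may be infinite. The terms of $\Phi_\sigma$ with $k>S^2$ sum to at most 3, and the first term is 1. Hence, whenever $M\ge M_\eta$ and $M^{1-\eta}\ge\min\{T/L,S^2\}$,

$$\mathrm{Reg}^*=\Theta_\eta\big(\sqrt{TL}\;\Phi_\sigma(T/L)\big).\tag{2}$$

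**Comparison to Previous Bounds** Since $\sigma_k\le\min\{k,S\}$, we always have $\Phi_\sigma=\mathcal O(\sqrt S)$. So (1) recovers the $\mathcal O(\sqrt{TSL})$ bound of [MS09].

Eldowa *et al.* [ECMR24] replaced $S$ by the chi-squared capacity

$$\mathcal C=\sup_q\sum_a\frac{\sum_iq_ie_i(a)^2}{\sum_iq_ie_i(a)}-1,$$

where $q$ ranges over distributions on experts. Cesa-Bianchi *et al.* [CEEO24] then reduced the factor $\ln M$ to about $\ln(M/\mathcal C)$ for $\mathcal C\ge1$.

If recommendations have disjoint supports outside $\bot$, their capacity is at least their total mass outside $\bot$, minus one. By Lemma 3, the capacity can therefore be of order $S$ in the classes above, given enough experts. This is so even when $\Phi_\sigma$ is bounded.

## 3 Applications

**Importance Weights with Bounded Variance** The bound $S$ says that on each round there is a distribution $p$ with $e_i(a)/p(a)\le S$ for all $i$ and $a$. In importance sampling, a bound on the second moment of the weights can often replace a bound on their maximum. One might therefore hope for regret $\mathcal O(\sqrt{RTL})$ if every round has a distribution $p_t$ with

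$$\sum_a\frac{e_{i,t}(a)^2}{p_t(a)}\le R\quad\text{for all }i.\tag{3}$$

This is impossible. Corollary 7 shows that for $2\le R\le S$, with $M$ and $T/L$ polynomially large in $S$, the minimax regret is

$$\Theta\big(\sqrt{RTL}\,\ln(2S/R)\big).$$

**When NEXP Is Optimal** Take either class in Section 2, with $M\ge S^3$ large and $T\ge S^2L$. Let $m=\lceil S\rceil$ and $\gamma=\sigma_m/m$. For $k\le m$ we have $\gamma k\le\sigma_k\le\min\{k,\gamma m\}$. For $k\ge m$ we have $\sigma_k\le\min\{\gamma k,m\}$. Summing gives

$$\gamma\sqrt m\le\Phi_\sigma(T/L)=\mathcal O(\sqrt{\gamma m}).$$

Thus the bound of [MS09] has the right order exactly when $\lceil S\rceil$ recommendations can already account for a constant fraction of $S$.

**Long-Tailed Inventories** Suppose that adding experts keeps bringing in new actions at a diminishing rate, say $\sigma_k=\min\{k,2k^\theta\}$ for a fixed $\theta\in[0,1]$. For class (b) and large $M\ge T^2$, Equation (2) gives

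$$\mathrm{Reg}^*\asymp\begin{cases}\sqrt{TL}&\theta<1/2,\\ \sqrt{TL}\,\ln(2T/L)&\theta=1/2,\\ T^\theta L^{1-\theta}&\theta>1/2.\end{cases}$$

More generally, class (b) admits regret $\mathcal O(\sqrt{TL})$ uniformly in $T$ and $M$ if and only if $\sum_k\sigma_k/k^{3/2}$ converges.

## 4 Related Work

For unrestricted advice on $A\le M/2$ actions, Kale [Kal14] proved regret $\mathcal O(\sqrt{AT\ln(M/A)})$. Seldin and Lugosi [SL16] proved a lower bound of order $\sqrt{AT\ln M/\ln A}$. Kale's bound was matched for restricted algorithms in [CEEO24, Ito24], and for all algorithms against an adaptive adversary by Chase, Ito and Mehalel [CIM25]. From this line of work we take the device of planting a good expert among random ones, next to a safe action that makes searching costly. Those constructions involve a single group size.

The closest work on agreement is [MS09, ECMR24, CEEO24]. Eldowa *et al.* show that capacity is nearly tight for three families of fixed recommendations, when the algorithm must sample its action from an expert. Our algorithm, like NEXP, may use other distributions, so their lower bounds do not apply to it.

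Hiding a good action in a poorly explored time interval is a familiar lower bound technique [DGS15, AC16]. Recent work on switching and dynamic regret also benefits from the adversary being oblivious [QW26, Zha26]. In particular, Zhang draws learning rates at random scales, which is similar in spirit to our random choice of slice.

Blanchard, Shetty and Rakhlin [BSR26] study a *fragmentation number* for full-information learning under distributional constraints. It counts the disjoint regions on which a family of distributions can put a given mass, and is a close relative of $S_k/k$.

The greedy covering and truncated second moment arguments we use are standard tools. To our knowledge, formula (2) and the construction that makes its terms add are new.

## 5 Algorithm and Analysis

We use one earlier result. Theorem 3 of [MS09], with gain bound $T$ and its auxiliary expert included, states the following. If $\sum_a\max_ie_{i,t}(a)\le S$ on every round, then NEXP tuned for $S$ satisfies

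$$E[\text{Regret}]\le2\sqrt{(e-1)ST\ln(M+1)}.\tag{4}$$

For $M\ge3$ this is at most $3\sqrt{STL}$.

The idea is to write each recommendation as a mixture of slices, so that the slices on which experts disagree most have the least weight. For $w>0$, let $\kappa(w)$ be the least $k$ such that $\sigma_k/k\le w$ or $k=M$.

**Lemma 1** *Suppose $S_k(\{e_1,\dots,e_M\})\le\sigma_k$ for all $k$. Then there are distributions $e_i^{(j)}$, $j\ge1$, such that*

$$e_i=\sum_{j\ge1}2^{-j}e_i^{(j)}\qquad\text{and}\qquad\sum_a\max_ie_i^{(j)}(a)\le\kappa(2^{-j}).$$

**Proof:** Start with $\bar e_0=0$. At step $k$, choose an expert $i$ with the largest uncovered mass $\sum_a(e_i(a)-\bar e_{k-1}(a))_+$, and set $\bar e_k=\max\{\bar e_{k-1},e_i\}$ coordinatewise. Then $\|\bar e_k\|_1\le\sigma_k$, and $\bar e_M\ge e_i$ for all $i$. The mass added per step is nonincreasing. So after step $k$, every expert has uncovered mass at most $\sigma_k/k$.

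Join the vectors $\min\{e_i,\bar e_k\}$, $k=0,\dots,M$, by line segments. This gives a coordinatewise nondecreasing path from $0$ to $e_i$. Let $v_i(w)$ be the point on it with total mass $1-w$. Then $v_i(w)\le\bar e_k$ whenever $w\ge\sigma_k/k$. Define

$$e_i^{(j)}=2^j\big(v_i(2^{-j})-v_i(2^{1-j})\big).$$

These are probability distributions, and their weighted sum telescopes to $e_i$.

Let $k=\kappa(2^{-j})$. If $k=M$, the second claim is trivial. Otherwise $e_i^{(j)}\le2^j\bar e_k$ for all $i$, and $2^j\|\bar e_k\|_1\le2^j\sigma_k\le k$. ■

> **Algorithm Sliced-NEXP**
>
> Before the first round, draw $j\ge1$ with probability $2^{-j}$.
>
> Start NEXP with $S=\kappa(2^{-j})$.
>
> On each round, compute the slices $e_{i,t}^{(j)}$ of Lemma 1 and give them to NEXP as the advice. Play its action and return the reward to it.

**Theorem 2** *On every instance that obeys $\sigma$, Sliced-NEXP satisfies*

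$$E[\text{Regret}]\le6\sqrt{TL}\;\Phi_\sigma(\min\{T/L,M\}).$$

**Proof:** The instance does not depend on $j$, so $G_i=\sum_j2^{-j}\sum_te_{i,t}^{(j)}\cdot r_t$. Let $x=\min\{T/L,M\}$. Applying (4), or the trivial bound $T$, for each $j$ gives

$$E[\text{Regret}]\le3\sqrt{TL}\sum_{j\ge1}2^{-j}\sqrt{\min\{\kappa(2^{-j}),x\}}.$$

If $k<\kappa(w)$ then $w<\sigma_k/k$. Using $\sqrt{k+1}-\sqrt k\le1/(2\sqrt k)$, we get

$$\sqrt{\min\{\kappa(w),x\}}\le1+\sum_{1\le k\le x}\frac{\mathbf 1\{w<\sigma_k/k\}}{2\sqrt k}.$$

Finally, $\sum_j2^{-j}\mathbf 1\{2^{-j}<y\}\le2y$ for all $y>0$. The sum over $j$ is thus at most $1+\Phi_\sigma(x)\le2\Phi_\sigma(x)$. ■

The slices do not depend on $\sigma$. One may replace NEXP by the self-tuning EXP4 of [LS20, Theorem 18.3], whose regret is $\mathcal O\big(\sqrt{L\sum_t\sum_a\max_ie_{i,t}(a)}\big)$. The resulting algorithm attains Theorem 2, up to a constant factor, for all profiles at once.

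The guarantee holds only in expectation. Conditional on $j$, regret against the original experts can be linear in $T$.

## 6 The Lower Bound

Fix $\eta\in(0,1)$. Throughout this section, $M$ is at least a sufficiently large constant $M_\eta$. Let $N=\min\{T/L,M^{1-\eta}\}$, and let $\ell^*$ be the least integer with $4^{\ell^*}>N$.

We first extract the recommendations that the adversary will use.

**Lemma 3** *In both cases (a) and (b), there is a set of distributions such that every instance with recommendations in this set belongs to the class. The set contains the point mass on an action $\bot$. For each $K\in\{4,4^2,\dots,4^{\ell^*}\}$, it also contains distributions $f_{K,1},\dots,f_{K,K}$ whose supports are disjoint outside $\bot$, with*

$$\sum_{k=1}^K\big(1-f_{K,k}(\bot)\big)\ge\sigma_K/4.\tag{5}$$

**Proof:** In case (a), the set is $\mathcal E$. It contains the point mass on $\bot$ and a member with no mass on $\bot$, so $\sigma_K\ge2$. Choose $K$ members whose pointwise maximum has mass at least $3\sigma_K/4$. Outside $\bot$, that mass is at least $3\sigma_K/4-1\ge\sigma_K/4$. Assign each action $a\ne\bot$ to one member that is largest on it. Let each member keep its assigned actions and move the rest of its mass to $\bot$.

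In case (b), use $\bot$ and $A=4^{\ell^*}$ other actions. For each $K$, split the other actions into $K$ equal parts. Let $f_{K,k}$ spread mass $\sigma_K/(4K)$ uniformly over part $k$ and put the rest on $\bot$. Then (5) holds.

To check the profile, take any $k\ge2$ members of this set. Those with $K\le k$ put at most $\sigma_k/(4A)$ on each action other than $\bot$. Those with $K>k$ each have mass at most $\sigma_k/(4k)$ outside $\bot$. So their pointwise maximum has mass at most $1+\sigma_k/4+\sigma_k/4\le\sigma_k$. ■

**Parameters** Grouping the terms with $4^{\ell-1}\le k<4^\ell$ gives

$$\Phi_\sigma(N)\le6\sum_{\ell=1}^{\ell^*}\sigma_{4^\ell}/2^\ell.$$

Since $\ell^*\le\log_2M$, we can split $\{1,\dots,\ell^*\}$ into at most $41/\eta$ runs of consecutive integers, each of length at most $1+(\eta/40)\log_2M$. Keep the run with the largest sum. Write its group sizes as $K_j=4^jK_0$ for $0\le j\le J$, and put $Y=2^J$. Then

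$$K_0\ge4,\qquad K_J=K_0Y^2\le4N,\qquad Y\le M^{\eta/40},$$

$$\Psi:=\sum_{j=0}^J\frac{\sigma_{K_j}}{\sqrt{K_j}}\ \ge\ \frac{\eta}{246}\,\Phi_\sigma(N).\tag{6}$$

Set

$$\beta=\frac{\eta L}{200},\qquad\tau=\Big\lfloor\frac T{3Y}\Big\rfloor,\qquad\delta=\sqrt{\frac{\beta K_0Y}{\tau}}.$$

We have $Y\le N\le T/3$, so $\tau\ge T/(6Y)$. It follows that $\delta^2\le6\beta K_J/T\le24\beta/L\le1/4$.

**The Advice** Divide the first $3Y\tau$ rounds into slots of $\tau$ rounds, numbered from 0. For each *deadline* $d\in\{0,\dots,Y-1\}$ and *height* $j\in\{0,\dots,J\}$, the *window* $W_j(d)$ consists of the $2^j$ consecutive slots starting at slot

$$2Y+2^j\big(\lfloor d/2^j\rfloor-2\big).$$

Three properties follow from this formula.

- Every window is a dyadic interval of slots in $[0,3Y)$. Any two windows are therefore nested or disjoint.
- Each window of height $j$ belongs to exactly $2^j$ deadlines.
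- For fixed $d$, the windows $W_J(d),W_{J-1}(d),\dots,W_0(d)$ are disjoint and occur in this order. This is because $2^{j-1}\lfloor d/2^{j-1}\rfloor\ge2^j\lfloor d/2^j\rfloor$.

Give each deadline its own group of $n=\lfloor(M-1)/Y\rfloor$ experts. On a round $t$ in $W_j(d)$, each expert $i$ in group $d$ draws $X_{t,i}$ independently and uniformly from $\{1,\dots,K_j\}$, and recommends $f_{K_j,X_{t,i}}$. Outside its group's windows it recommends $\bot$. The remaining experts, of which there is at least one, always recommend $\bot$.

**The Rewards** Action $\bot$ always pays exactly $1/2+\delta/4$. All other rewards are Bernoulli, and are independent given the draws $X$. Under the null law $P_0$, they all have mean $1/2$.

For each expert $i$ in a group $d$, we define a law $P_i$ by one change. On rounds $t$ in $W_j(d)$, an action $a\ne\bot$ in the support of $f_{K_j,k}$ has mean

$$\tfrac12+\delta\,z_{t,i}(k),\qquad\text{where }z_{t,i}(k)=\mathbf 1\{X_{t,i}=k\}-1/K_j.$$

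Under each law, the whole instance is drawn before play begins.

**Probes and Budgets** Fix an algorithm. A *probe* is a round with $a_t\ne\bot$. Let $Q$ be the total number of probes, and $Q(W)$ the number in a window $W$.

Each probe in $W_j(d)$ charges $\delta^2/K_j$ to deadline $d$. Let $\rho_d$ be the first round on which the total charge to $d$ exceeds $\beta$, or $T$ if this never happens. Let $U_d$ be the number of rounds in $d$'s windows after $\rho_d$.

Informally, the algorithm cannot detect a good expert in group $d$ before $\rho_d$, and has $U_d$ rounds left to exploit it afterwards. A single probe charges deadlines at every height, so one might expect to lose a factor of $J$ when comparing $U_d$ to $Q$. The next lemma shows that only a constant is lost.

**Lemma 4** *For every sequence of actions, $\frac1Y\sum_dU_d\le64\,Q$.*

**Proof:** Call a window $W$ of height $j(W)$ *$\lambda$-heavy* if $Q(W)>\lambda4^{j(W)}$. The maximal $\lambda$-heavy windows are disjoint, so their values $4^{j(W)}$ sum to at most $Q/\lambda$. A window of height $j$ contains at most $2^{j-g}$ windows of height $g\le j$, and $\sum_{g=0}^j2^{j-g}4^g\le2\cdot4^j$. Hence

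$$\sum_{W\ \lambda\text{-heavy}}4^{j(W)}\le2Q/\lambda.\tag{7}$$

Suppose the charge to $d$ first exceeds $\beta$ during $W_j(d)$. Then $U_d\le2^{j+1}\tau$, and

$$\sum_{g=j}^J\frac{Q(W_g(d))}{4^g}>\frac{\beta K_0}{\delta^2}=\frac\tau Y.$$

Put $\lambda_h=2^{-h/2}\tau/(4Y)$, so that $\sum_{h\ge0}\lambda_h<\tau/Y$. Then $W_{j+h}(d)$ must be $\lambda_h$-heavy for some $h\ge0$. Therefore

$$U_d\le2\tau\sum_{h\ge0}2^{-h}\sum_{g=0}^J2^g\,\mathbf 1\{W_g(d)\text{ is }\lambda_h\text{-heavy}\}.$$

This also holds if the charge never exceeds $\beta$, since then $U_d=0$.

Now sum over $d$. Each window of height $g$ is counted $2^g$ times, so (7) gives

$$\sum_dU_d\le2\tau\sum_{h\ge0}2^{-h}\frac{2Q}{\lambda_h}=16\,YQ\sum_{h\ge0}2^{-h/2}\le64\,YQ.\qquad■$$

Let $F_d$ be $U_d$ plus the number of probes in $d$'s windows up to and including round $\rho_d$. Then $F_d$ is determined by the history through $\rho_d$, and it bounds the total number of probes in $d$'s windows. Also $F_d\le2Y\tau$ and $F_d\le Q+U_d$.

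We next compare $F_d$ under $P_i$ and $P_0$. The good expert's advantage can be very small, so we need an error term that scales with the number of probes.

**Lemma 5** *For every deadline $d$,*

$$\frac1n\sum_{i\in\text{group }d}E_i[F_d]\le2E_0[F_d]+E_0[Q]+\frac{Y\tau}M.$$

**Proof:** We drop the subscript $d$ and write $\langle\cdot\rangle$ for the average over experts $i$ in the group. For $t$ in $W_j(d)$, put $m_t=K_j$.

Let $\mathcal F_t$ be generated by the algorithm's random seed, all draws $X$ through round $t$, and the rewards observed through round $t$. Let $\mathcal G_t$ be generated by $\mathcal F_{t-1}$ and the draws $X$ of round $t$. The action $a_t$ is $\mathcal G_t$-measurable.

*Step 1: truncating the likelihood ratios.* Let $\chi_t=1$ if $t\le\rho$, round $t$ is in one of the group's windows, and $a_t\ne\bot$ lies in the support of some $f_{m_t,k}$. In that case, call this index $k_t$ and put $\xi_t=2r_t(a_t)-1$. Under $P_0$, $\xi_t$ is a fair sign given $\mathcal G_t$. On all other rounds let $\chi_t=0$, and read terms containing $\chi_t$ as zero.

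The density of $P_i$ with respect to $P_0$ on $\mathcal F_{t\wedge\rho}$ is

$$\prod_{s\le t}\big(1+2\delta\chi_s\xi_sz_{s,i}(k_s)\big).$$

Let $H=M^{\eta/8}\ge2$, and let $\Lambda_{t,i}$ be this process, stopped when it first exceeds $H$. On the event $\Lambda_{T,i}\le H$, the value $\Lambda_{T,i}$ is the density on $\mathcal F_\rho$. The complementary event has probability

$$P_i(\Lambda_{T,i}>H)=E_0\big[\Lambda_{T,i}\mathbf 1\{\Lambda_{T,i}>H\}\big]\le\frac4HE_0\big[(\Lambda_{T,i}-1)^2\big].$$

Thus $E_i[F]\le E_0[\Lambda_{T,i}F]+2Y\tau\,P_i(\Lambda_{T,i}>H)$. Define $Z_t=\langle\Lambda_{t,i}\rangle$ and $V_t=\langle(\Lambda_{t,i}-1)^2\rangle$. Averaging over $i$ and using $Z\le2+(Z-1)^2/4$, we obtain

$$\langle E_i[F]\rangle\le2E_0[F]+2Y\tau\Big(\tfrac14E_0[(Z_T-1)^2]+\tfrac4HE_0[V_T]\Big).\tag{8}$$

*Step 2: no action is unusually informative.* The algorithm sees the advice before it acts, so we need a bound that holds for all $k$ at once. Fix a window round $t$ and let $y_i=\Lambda_{t-1,i}\mathbf 1\{\Lambda_{t-1,i}\le H\}$. Then

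$$\Lambda_{t,i}-\Lambda_{t-1,i}=2\delta\chi_t\xi_t\,y_iz_{t,i}(k_t).\tag{9}$$

Call the round *typical* if, for every $k\le m_t$,

$$\langle y_i^2z_{t,i}(k)^2\rangle\le\frac{1+\langle y_i^2\rangle}{m_t}\qquad\text{and}\qquad\langle y_iz_{t,i}(k)\rangle^2\le\frac1{Hm_t}.\tag{10}$$

Condition on $\mathcal F_{t-1}$ under $P_0$, and fix $k$. The $y_i\in[0,H]$ are then constants. The $z_{t,i}(k)$ are independent over $i$, with mean zero, absolute value at most 1, and second moment at most $1/m_t$.

Bernstein's inequality bounds the probability of an upward deviation $u$ by $\exp(-u^2/(2v+2bu/3))$, for independent centered summands bounded by $b$ with total variance at most $v$. We apply it with

- $(u,v,b)=(n/m_t,\ nH^4/m_t,\ H^2)$ for the first condition in (10);
- $(u,v,b)=(n/\sqrt{Hm_t},\ nH^2/m_t,\ H)$ for each sign in the second.

Each of these $3m_t$ events has probability at most $\exp(-n/(3m_tH^4))$. Since $n\ge M/(2Y)$ and $m_t\le4M^{1-\eta}$,

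$$\frac n{3m_tH^4}\ge\frac{M^{\eta(1-1/40-1/2)}}{24}\ge M^{\eta/3}.$$

So a window round is atypical with probability at most $12M\exp(-M^{\eta/3})$.

Let $\omega_t$ indicate an atypical window round. There are at most $2Y\tau$ window rounds, and $\delta^2Y\tau=\beta K_J$. For large $M$, therefore,

$$\zeta:=4\delta^2H^2\sum_tE_0[\omega_t]\le8\beta K_JH^2\cdot12M\exp(-M^{\eta/3})\le\frac1{2M}.\tag{11}$$

*Step 3: second moments.* Let $B_t$ be the total charge to the deadline through round $t\wedge\rho$, and let $\Delta_t=B_t-B_{t-1}$. Then $\Delta_t$ is $\mathcal G_t$-measurable, and $\Delta_t\ge\delta^2\chi_t/m_t$ on window rounds. A single charge is at most $\delta^2/K_0\le1/16$, so

$$B_T\le\beta+\tfrac1{16}\qquad\text{and}\qquad B_T\le\delta^2Q/K_0.$$

Combining (9), (10) and $\langle y_i^2\rangle\le2+2V_{t-1}$ gives

$$\begin{aligned}E_0[V_t\mid\mathcal G_t]&\le(1+8\Delta_t)V_{t-1}+12\Delta_t+4\delta^2H^2\omega_t,\\E_0[(Z_t-1)^2\mid\mathcal G_t]&\le(Z_{t-1}-1)^2+4\Delta_t/H+4\delta^2H^2\omega_t.\end{aligned}$$

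Multiply the first inequality by $e^{-8B_t}$, use $1+8\Delta_t\le e^{8\Delta_t}$, take expectations, and sum over $t$. This shows $E_0[e^{-8B_T}V_T]\le12E_0[B_T]+\zeta$. The second inequality can be summed directly. We conclude that

$$E_0[V_T]\le2e^{8\beta}\big(12E_0[B_T]+\zeta\big),\qquad E_0[(Z_T-1)^2]\le\tfrac4HE_0[B_T]+\zeta.$$

Since $e^{8\beta}=M^{\eta/25}$, we have $8e^{8\beta}/H\le3/4$ for large $M$. The last term of (8) is then at most

$$2Y\tau\Big(\frac{97e^{8\beta}}HE_0[B_T]+\zeta\Big)\le\frac{194\,\beta Y^2e^{8\beta}}H\,E_0[Q]+\frac{Y\tau}M,$$

where we used $Y\tau\delta^2/K_0=\beta Y^2$ and (11). The coefficient of $E_0[Q]$ is at most $194\,\beta M^{\eta(1/20+1/25-1/8)}$, which is below 1 for large $M$. ■

**Theorem 6** *For every $\eta\in(0,1)$ there are $c_\eta>0$ and $M_\eta$ such that the following holds for $M\ge M_\eta$ and $T\ge L$. In each class (a) or (b), every algorithm has worst-case expected regret at least*

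$$c_\eta\sqrt{TL}\;\Phi_\sigma\big(\min\{T/L,M^{1-\eta}\}\big).$$

**Proof:** Let $\mathrm{Reg}$ be the algorithm's worst-case expected regret over the class. Each of our laws is a distribution over fixed instances in the class. So under each law, $E[G_i-G_{\rm ALG}]\le\mathrm{Reg}$ for every expert $i$.

Under $P_0$, each probe loses $\delta/4$ in expectation against the expert that always recommends $\bot$. Thus

$$\delta E_0[Q]\le4\,\mathrm{Reg}.\tag{12}$$

Now let $i$ be in group $d$, and measure gains under $P_i$ relative to always playing $\bot$. On a round in $W_j(d)$, each action $a\neq\bot$ that expert $i$ recommends has expected advantage $\delta(1-1/K_j)-\delta/4\ge\delta/2$. By (5), the expert puts expected mass at least $\sigma_{K_j}/(4K_j)$ on these actions. Since $2^j=\sqrt{K_j/K_0}$, its total expected advantage is at least

$$\Gamma:=\sum_{j=0}^J2^j\tau\cdot\frac{\sigma_{K_j}}{4K_j}\cdot\frac\delta2=\frac{\delta\tau}{8\sqrt{K_0}}\,\Psi=\frac{\sqrt{\beta Y\tau}}8\,\Psi.$$

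The algorithm's expected advantage is at most $\delta$ per probe in $d$'s windows, and at most zero on other rounds. Therefore $\mathrm{Reg}\ge\Gamma-\delta E_i[F_d]$. Average over $i$ and $d$, and apply Lemma 5, the bound $F_d\le Q+U_d$, and Lemma 4:

$$\mathrm{Reg}\ge\Gamma-131\,\delta E_0[Q]-\frac{\delta Y\tau}M.$$

The last term equals $\sqrt{\beta Y\tau}\,\sqrt{K_J}/M$. We have $K_J\le4M$, and $\Psi\ge\eta/246$ by (6), so this term is at most $\Gamma/2$ for large $M$. Substituting (12) gives $525\,\mathrm{Reg}\ge\Gamma/2$.

Finally, $\beta Y\tau\ge\eta TL/1200$. Together with (6), this proves the theorem, with $c_\eta$ a universal constant times $\eta^{3/2}$. ■

We can now prove the claim about second moments from Section 3.

**Corollary 7** *Let $M$ be at least a universal constant, and allow arbitrary finite action sets.*

*(a) Suppose $2\le R\le S$, $M\ge S^3$ and $T\ge S^2L$. Over instances that satisfy (3) and have $\sum_a\max_ie_{i,t}(a)\le S$ for all $t$, the minimax regret is $\Theta\big(\sqrt{RTL}\,\ln(2S/R)\big)$.*

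*(b) Suppose $T\ge L$. Over instances that satisfy (3) with $R=2$, the minimax regret is $\Theta\big(\sqrt{TL}\,\ln(2\min\{T/L,M\})\big)$.*

**Proof:** By Cauchy–Schwarz, any $k$ recommendations satisfying (3) have

$$\sum_a\max_{i\le k}e_i(a)\le\sum_a\Big(\sum_{i\le k}e_i(a)^2\Big)^{1/2}\le\Big(\sum_{i\le k}\sum_a\frac{e_i(a)^2}{p(a)}\Big)^{1/2}\le\sqrt{Rk}.$$

So the instances obey the profile $\sigma_k=\min\{k,\sqrt{Rk},S\}$, with $S=\infty$ in part (b), and Theorem 2 applies.

For the lower bound, note that $\sigma_2=2$. The proof of Theorem 6 for this profile uses only the explicit distributions in the second half of Lemma 3. Let $p$ put mass $3/4$ on $\bot$ and spread the rest uniformly. Then

$$\sum_a\frac{f_{K,k}(a)^2}{p(a)}\le\frac43+\frac{\sigma_K^2}{4K}\le\frac43+\frac R4\le R.$$

The point mass on $\bot$ has second moment $4/3$. Hence the hard instances satisfy (3).

For part (a), use (2) with $\eta=1/3$. The terms with $k\le R$ sum to $\Theta(\sqrt R)$. Those with $R<k\le S^2/R$ sum to $\sqrt R\,(2\ln(S/R)+\mathcal O(1))$. The rest sum to $\mathcal O(\sqrt R)$.

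For part (b), $\Phi_\sigma(x)=\Theta(\ln2x)$, so the two sides of (1) have the same order when $\eta=1/2$. ■

## 7 Conclusions

Evaluated on groups of every size, the agreement parameter of McMahan and Streeter determines minimax expected regret up to a constant factor. This holds for every recommendation set closed under abstention and for every profile with $\sigma_2=2$, given polynomially many experts and an instance fixed in advance. When importance weights have bounded variance, the optimal dependence on $S$ in this regime is logarithmic.

Several cases remain open. Our lower bound does not capture group sizes between $M^{1-\eta}$ and $M$. For an individual recommendation set without abstention, we prove only the upper bound. We have also measured regret in terms of $T$, and have not determined the rate when the best expert's gain is much smaller.
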